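# The limits of fast rejection: black-box sampling of infinitely divisible distributions with decreasing weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fast rejection algorithm of Hofert (2009) samples an exponentially tilted infinitely divisible distribution with $\mathcal O(\log c)$ variates from convolution powers of the untilted one, where standard rejection needs $c$ variates. It is determined how much of this gain survives for other weights. Cost is the expected number of calls to a black box that samples the convolution powers. The constant $c$ is the only other information about the distribution, and arithmetic is not counted. First, a mixture of only two exponential weights is shown to require order $\log^2c$ calls in the worst case, even for approximate sampling. Second, an exact algorithm is constructed that needs at most $96(1+2\log c)^2$ calls for every decreasing weight and every infinitely divisible distribution on $[0,\infty)^k$, in any dimension $k$. The worst-case complexity for decreasing weights is therefore of order $\log^2c$. If $c$ is unknown, exact sampling remains possible with $\mathcal O(\log^4c)$ calls. Third, examples show that order $c$ calls can be necessary without monotonicity, and that order $c$ evaluations of the weight can be necessary in large dimensions.

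**Keywords**

Fast rejection algorithm, infinitely divisible distributions, exact sampling, lower bounds, correlation inequalities, nested Archimedean copulas.

**AMS subject classifications**

Primary 65C10; secondary 60E07, 60E15, 62H05, 68Q17.

## 1 Introduction

Many distributions needed in simulation arise by reweighting a distribution $F$ that is easy to sample. If the weight $w$ takes values in $[0,1]$, rejection produces a variate from the reweighted distribution after $c=1/\int w\,dF$ proposals on average. This requires nothing but a sampler for $F$, but $c$ is often huge.

While studying nested Archimedean copulas, Hofert (2009, Theorem 3.7) found a remedy for $w(x)=e^{-hx}$ and infinitely divisible $F$. His fast rejection algorithm tilts about $\log c$ convolution roots of $F$ separately and adds the results, at an expected cost of $\mathcal O(\log c)$ variates. It uses only a sampler for the roots and the number $c$. It does, however, rest on the identity $w(x+y)=w(x)w(y)$. This raises the question whether the logarithmic cost is due to infinite divisibility or to the exponential function.

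Later work does not settle this question. Devroye (2009) samples exponentially tilted stable distributions in bounded expected time, using an integral representation specific to stable laws. For distributions without additional structure, Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023) give lower bounds for reweighting and for selecting among independent proposals. These do not cover algorithms that add proposals. Splitting methods estimate a probability $1/c$ at a cost of order $\log^2c$, see Guyader et al. (2011), but that analysis assumes that the conditional distributions can already be sampled. The splitting sampler of Botev and L'Ecuyer (2020) is approximate and needs suitable Markov kernels. For a general decreasing weight and black-box access to the roots, we know of no earlier exact method that improves on the order $c$.

In this paper we show that, in the black-box setting, the worst-case number of variates needed for decreasing weights is of order $\log^2c$. The lower bound holds for a mixture of two exponential weights on the half-line. The upper bound is attained by an exact algorithm in every dimension, without assumptions on the Lévy measure or on the regularity of the weight. The following table collects the results.

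| Weight | Given besides $w$ | Worst-case expected number of variates | Reference |
|---|---|---|---|
| exponential | $c$ | $\mathcal O(\log c)$ | Hofert (2009) |
| mixture of two exponentials | $c$ | $\Theta(\log^2c)$ | Theorems 3.2, 3.8 |
| decreasing, any dimension | $c$ | $\Theta(\log^2c)$ | Theorems 3.2, 3.8 |
| decreasing, any dimension | nothing | $\mathcal O(\log^4c)$ | Theorem 3.10 |
| indicator of an interval | $c$ | $\Theta(c)$ | Theorem 4.2 |

These bounds count variates, not run time. Our algorithm enumerates subsets of its sample and is not meant for implementation as it stands. Theorem 4.3 shows that, in unbounded dimension, no method that learns the weight by evaluating it can be fast.

Several ingredients come from earlier work. Averaging over recombinations of one sample is the idea behind the U-statistics of Hoeffding (1948) and the product-form estimators of Kuntz et al. (2022). Yan et al. (2026) use matches within a sample to beat rejection in a different exact sampling problem. Removing a bias by occasionally passing to larger samples is the principle of Bernoulli factories, see Keane and O'Brien (1994), Nacu and Peres (2005), and Łatuszyński et al. (2011). Nourdin et al. (2020) showed that decreasing Poisson functionals are hypercontractive. We need an inequality with a better exponent and arbitrarily many factors. It is a Poisson counterpart of a Gaussian inequality of Chen et al. (2015), and we prove it by martingale interpolation in the manner of Neveu (1976).

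Section 2 fixes the model and recalls the two rejection algorithms. Section 3 contains the main results: the lower bound in Section 3.1, the correlation inequality in Section 3.2, the matching algorithm in Section 3.3, and the case of unknown $c$ in Section 3.4. Section 4 gives examples, and Section 5 concludes.

## 2 Black-box sampling of weighted distributions

Let $F$ be an infinitely divisible distribution on $[0,\infty)^k$. For $s>0$, its convolution power $F^s$ is the distribution at time $s$ of the associated Lévy process. This process is the sum of a nonnegative drift and of jumps in $[0,\infty)^k$ governed by the Lévy measure, see Sato (1999).

A *weight* is a Borel function $w:[0,\infty)^k\to[0,1]$. It is *decreasing* if $w(x)\ge w(y)$ whenever $x\le y$ componentwise. We write
$$Z=\int w\,dF,\qquad c=1/Z,\qquad F_w(dx)=c\,w(x)\,F(dx),$$
and always assume $Z>0$. The task is to sample $F_w$.

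**Algorithm 2.1 (Standard rejection)**

(1) Draw $V\sim F$.

(2) Return $V$ with probability $w(V)$. Otherwise go back to Step (1).

For $k=1$ and $w(x)=e^{-hx}$, the following alternative is available for every $m\in\mathbb N$.

**Algorithm 2.2 (Fast rejection, Hofert (2009))**

(1) Apply Algorithm 2.1 to $F^{1/m}$ independently $m$ times.

(2) Return the sum of the $m$ results.

The two algorithms use on average $c$ and $mc^{1/m}$ variates, respectively. The second number is $\mathcal O(\log c)$ for $m$ close to $\log c$. Both algorithms belong to the following class.

**Definition 2.3**
A *black-box algorithm* successively chooses numbers $s_1,s_2,\ldots>0$ and receives fresh variates from $F^{s_1},F^{s_2},\dots$. Each such request is a *call*. After an almost surely finite number $N$ of calls it returns a point. The choices, the decision to stop, and the output are arbitrary measurable functions of the earlier answers and of internal randomness. They may depend on $w$ and, unless stated otherwise, on $c$, but in no other way on $F$. The *cost* is $\mathbb E[N]$.

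The output need not be a sum of the variates received, and arbitrarily large powers may be requested at unit cost. We write $\mathrm{KL}(\cdot\|\cdot)$ for the Kullback-Leibler divergence and $[n]=\{1,\dots,n\}$. For points $x_1,\dots,x_n$ and $T\subseteq[n]$, we put $x_T=\sum_{i\in T}x_i$.

## 3 The complexity of sampling with decreasing weights

### 3.1 A lower bound for a mixture of two tilts

We use the two-point method, see Tsybakov (2009, Chapter 2). The obstacle is that one call with very large $s$ may reveal $F$ almost completely. To prevent this, we add heavy-tailed jumps that erase the information in such calls.

Let $S$ be positive stable with Laplace-Stieltjes transform $e^{-\sqrt t}$. Its density $(2\sqrt\pi)^{-1}x^{-3/2}e^{-1/(4x)}$ is unimodal with maximum less than one, attained at $x=1/6$. Hence $S$ and $S+y$ are at total variation distance at most $y$, for $y\ge0$. For $\lambda,K>0$, let $H_{\lambda,K}$ be the compound Poisson distribution with intensity $\lambda$ and jumps distributed as $K(1+S)$.

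**Lemma 3.1**
Let $G_0,G_1$ be infinitely divisible distributions on $[0,\infty)$ with means at most $\mu$, and let $F_\vartheta=G_\vartheta*H_{\lambda,K}$, $\vartheta\in\{0,1\}$. Put
$$\delta=\sup_{s>0}e^{-\lambda s}\,\mathrm{KL}(G_0^s\|G_1^s).$$
Suppose that $n\in\mathbb N$ satisfies $n\delta\le1/50$ and $n\mu\le\lambda K/80$. If the outputs of one and the same black-box algorithm under $F_0$ and $F_1$ are at total variation distance at least $1/4$, then its cost under $F_0$ is at least $n/10$.

**Proof**

By stability, $F_\vartheta^s$ is the distribution of $X+KJ+KJ^2S$, where $X\sim G_\vartheta^s$, $J\sim\mathrm{Poi}(\lambda s)$, and $S$ are independent. Let $\bar F_{\vartheta,s}$ be the distribution of $X\mathbb 1_{\{J=0\}}+KJ+KJ^2S$. Conditioning on $X$ and $J$ shows that the total variation distance between $F_\vartheta^s$ and $\bar F_{\vartheta,s}$ is at most
$$\mathbb E\Big[\frac{X}{KJ^2};\,J\ge1\Big]\le\frac{s\mu}{K}\,\mathbb E\Big[\frac2{J+1}\Big]\le\frac{2\mu}{\lambda K}.\tag{1}$$
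Given $J\ge1$, the modified variable does not depend on $\vartheta$. Convexity of the divergence therefore gives $\mathrm{KL}(\bar F_{0,s}\|\bar F_{1,s})\le\delta$ for every $s$.

Let the *history* consist of the internal randomness and the first $n$ answers, padded with zeros if the algorithm stops earlier. If calls are answered according to $\bar F_{\vartheta,s}$, the chain rule bounds the divergence between the two histories by $n\delta$. By Pinsker's inequality, their total variation distance is at most $\sqrt{n\delta/2}\le1/10$. Replacing the answers one at a time by the true ones, in both histories, adds at most $4n\mu/(\lambda K)\le1/20$ by (1).

The true histories can thus be coupled to agree with probability at least $17/20$. If they agree and $N\le n$ under $F_0$, the outputs agree. Hence $\mathbb P(N>n)\ge1/4-3/20=1/10$ under $F_0$. □

**Theorem 3.2**
There is an absolute constant $\eta>0$ with the following property. For every sufficiently large $c$ there are $\omega\in(0,1)$ and infinitely divisible distributions $F_0,F_1$ concentrated on $[1,\infty)$ such that, for
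$$w(x)=\omega e^{-x}+(1-\omega)e^{-2x},$$
the following holds.

(1) $\int w\,dF_0=\int w\,dF_1=1/c$.

(2) Every black-box algorithm whose output under $F_\vartheta$ is within Kolmogorov distance $1/4$ of $(F_\vartheta)_w$ for both $\vartheta\in\{0,1\}$ has cost at least $\eta\log^2c$ under $F_0$.

**Proof**

Let $\Delta_1,\Delta_2$ solve
$$\sum_{i=1}^2\Delta_i(1-e^{-i})=\log9,\qquad\sum_{i=1}^2\Delta_i(1-e^{-2i})=-\log9.$$
The system is regular, since the ratios of the two coefficients in its rows are $1+e^{-1}$ and $1+e^{-2}$. Put $\Delta=\Delta_1^2+\Delta_2^2$. For $\lambda\ge2\max_i|\Delta_i|$, let $G_\vartheta$ be the distribution of $1+Y_1+2Y_2$ with independent $Y_i\sim\mathrm{Poi}(\lambda+\vartheta\Delta_i)$. Take $K=c$, and let $F_\vartheta=G_\vartheta*H_{\lambda,K}$ have Laplace-Stieltjes transform $\psi_\vartheta$. By construction,
$$\psi_0(1)=9\psi_1(1),\qquad\psi_1(2)=9\psi_0(2).$$
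Choose $\omega$ such that $\omega\psi_1(1)=(1-\omega)\psi_0(2)$. Both integrals in Part (1) then equal ten times this number.

Their common value $Z$ is continuous in $\lambda$. It is a convex combination of $\psi_0(1)$ and $\psi_0(2)$, where
$$\psi_0(h)=\exp\big(-h-\lambda(3-e^{-h}-e^{-2h}-e^{-Kh-\sqrt{Kh}})\big).$$
Thus $e^{-2-3\lambda}\le Z\le e^{-\lambda}$. For large $c$ we can therefore fix $\lambda\in[(\log c-2)/3,\log c]$ with $Z=1/c$. This proves Part (1).

For Part (2), let $F_{\vartheta,h}$ denote $F_\vartheta$ reweighted by $e^{-hx}$. Then
$$(F_0)_w=\tfrac9{10}F_{0,1}+\tfrac1{10}F_{0,2},\qquad(F_1)_w=\tfrac1{10}F_{1,1}+\tfrac9{10}F_{1,2}.$$
Under $F_{\vartheta,h}$, the variable $Y_i$ is Poisson with mean $(\lambda+\vartheta\Delta_i)e^{-ih}$, and the large jumps have intensity at most $\lambda e^{-K}$. As $c\to\infty$, a variate from $F_{\vartheta,h}$ divided by $\lambda$ thus converges in probability to $e^{-h}+2e^{-2h}$. This limit exceeds $1/2$ for $h=1$ and is below $1/2$ for $h=2$.

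The two target distribution functions at $\lambda/2$ therefore tend to $1/10$ and $9/10$. For large $c$ they differ by at least $3/4$, so the two output distributions are at distance at least $1/4$.

Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, data processing gives
$$\mathrm{KL}(G_0^s\|G_1^s)\le s\sum_{i=1}^2\big(\Delta_i-\lambda\log(1+\Delta_i/\lambda)\big)\le s\Delta/\lambda.$$
Hence $\delta\le\Delta/\lambda^2$. For large $c$, Lemma 3.1 applies with $\mu=6\lambda$ and $n=\lfloor\lambda^2/(50\Delta)\rfloor$. As $\lambda\ge(\log c-2)/3$, the claim follows. □

**Remark 3.3**
Fast rejection samples each component $F_{\vartheta,h}$ with $\mathcal O(\log c)$ calls. The larger cost comes from choosing between the components. It would disappear if $\psi_\vartheta(1)$ and $\psi_\vartheta(2)$ were supplied, so the restriction on the information in Definition 2.3 matters.

### 3.2 A correlation inequality for overlapping sums

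A pool of $m^2$ variates from $F^{1/m}$ contains $\binom{m^2}{m}$ sums with distribution $F$. For $m$ of order $\log c$ these are far more than the $c$ proposals that rejection needs, but they are dependent. The next lemma controls the dependence. For a list $\mathcal T=(T_1,\dots,T_q)$ of sets of common size $M$, define its *total overlap* as
$$D(\mathcal T)=\sum_{a\ne a'}r_{aa'},\qquad r_{aa'}=|T_a\cap T_{a'}|/M,$$
where the sum runs over ordered pairs.

**Lemma 3.4**
Let $w$ be a decreasing weight and $c_0\in[1,c]$. Let $X_1,\dots,X_n$ be i.i.d. according to $F^{1/M}$, and let $\mathcal T=(T_1,\dots,T_q)$ be a list of $M$-element subsets of $[n]$. Then
$$\mathbb E\prod_{a=1}^qw(X_{T_a})\le c_0^{\,-q+D(\mathcal T)}.$$

**Proof**

Put $d_a=\sum_{a'\ne a}r_{aa'}$, $p_a=1+d_a$, and $A=\{a:d_a\le1\}$. It suffices to show
$$\mathbb E\prod_{a\in A}w(X_{T_a})\le\prod_{a\in A}Z^{1/p_a}.\tag{2}$$
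Indeed, $Z^{1/p_a}\le c_0^{-1/p_a}\le c_0^{-1+d_a}$ for $a\in A$, while $w\le1\le c_0^{-1+d_a}$ for $a\notin A$. From now on, $a$ and $a'$ range over $A$.

We first show that for all $\delta_a\in[0,1]$,
$$\sum_a\frac{1-(1-\delta_a)^{p_a}}{p_a}\le\frac1M\sum_{i=1}^n\Big(1-\prod_{a:\,i\in T_a}(1-\delta_a)\Big).\tag{3}$$
Since $d_a\in[0,1]$, the $a$-th term on the left is
$$\int_0^{\delta_a}(1-t)^{d_a}\,dt\le\int_0^{\delta_a}(1-d_at)\,dt=\delta_a-d_a\delta_a^2/2.$$
By Bonferroni's inequality and $2\delta_a\delta_{a'}\le\delta_a^2+\delta_{a'}^2$, the right side of (3) is at least
$$\sum_a\delta_a-\sum_{a<a'}r_{aa'}\delta_a\delta_{a'}\ge\sum_a(\delta_a-d_a\delta_a^2/2).$$
This proves (3).

Next, suppose that the Lévy measure $\nu$ of $F$ is finite. All $X_{T_a}$ have the same drift, which can be absorbed into $w$, so we assume it to be zero. Write $X_i=X_i(1)$ for independent compound Poisson processes $X_i(t)$ with Lévy measure $\nu/M$. For $\varepsilon>0$ and $t\in[0,1]$, define
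$$u(t,v)=\varepsilon+\int w(v+y)\,F^{1-t}(dy),\qquad\Phi(t,x)=\prod_au(t,x_{T_a})^{1/p_a},$$
where $F^0$ is the unit mass at zero. The function $u$ takes values in $[\varepsilon,1+\varepsilon]$, is decreasing in $v$, and satisfies
$$\partial_tu(t,v)=\int\big(u(t,v)-u(t,v+y)\big)\,\nu(dy).$$
By monotonicity there are numbers $\delta_a=\delta_a(t,x,y)\in[0,1]$ with
$$u(t,x_{T_a}+y)=(1-\delta_a)^{p_a}\,u(t,x_{T_a}).$$
If $\mathcal G$ is the infinitesimal generator of $X(t)=(X_1(t),\dots,X_n(t))$, then
$$\partial_t\Phi=\Phi\int\sum_a\frac{1-(1-\delta_a)^{p_a}}{p_a}\,\nu(dy),\qquad\mathcal G\Phi=-\Phi\int\frac1M\sum_{i=1}^n\Big(1-\prod_{a:\,i\in T_a}(1-\delta_a)\Big)\nu(dy).$$
By (3), $\partial_t\Phi+\mathcal G\Phi\le0$. All these functions and the jump rates are bounded, so Dynkin's formula yields
$$\mathbb E\,\Phi(1,X(1))\le\Phi(0,0)=\prod_a(Z+\varepsilon)^{1/p_a}.$$
Since $w\le(w+\varepsilon)^{1/p_a}$, letting $\varepsilon\downarrow0$ gives (2).

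Now let $\nu$ be arbitrary and $w$ upper semicontinuous. Obtain $X_i^{(l)}$ from $X_i$ by deleting the jumps of norm at most $1/l$. These variables have finite Lévy measure and increase to $X_i$ as $l\to\infty$. Therefore
$$\mathbb E\prod_aw(X_{T_a})\le\mathbb E\prod_aw(X^{(l)}_{T_a})\le\prod_a\big(\mathbb E\,w(X^{(l)}_{T_a})\big)^{1/p_a}.$$
By semicontinuity and Fatou's lemma, $\limsup_l\mathbb E\,w(X^{(l)}_{T_a})\le Z$, and (2) follows.

Finally, let $w$ be any decreasing weight. By Lusin's theorem, there is a compact set $C$ with $F(C)\ge1-\varepsilon$ such that the restriction of $w$ to $C$ is continuous. Put
$$w_C(x)=\max\{w(y):y\in C,\ y\ge x\},\qquad\max\emptyset=0.$$
This function is decreasing, and it is upper semicontinuous by compactness. It satisfies $w_C\le w$, with equality on $C$. Replacing $w$ by $w_C$ lowers the left side of (2) by at most $q\varepsilon$ and does not increase the right side. Letting $\varepsilon\downarrow0$ completes the proof. □

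For two sums with overlap $r$, the bound (2) is $Z^{2/(1+r)}$. Theorem 1.4 of Nourdin et al. (2020) gives $Z^{2/(1+\sqrt r)}$ in this case. The difference matters here: with (2), an overlap of order $1/\log c$ costs only a constant factor compared with independence.

We also need an exponential moment for random overlaps. The following bound is a consequence of the negative association of random permutations, see Joag-Dev and Proschan (1983). We include a direct proof.

**Lemma 3.5**
Let $\alpha,\beta\in[0,\infty)^n$ satisfy $\alpha_i\beta_l\le1$ for all $i,l$, and let $\pi$ be a uniform permutation of $[n]$. Then
$$\mathbb E\exp\Big(\sum_i\alpha_i\beta_{\pi(i)}\Big)\le\exp\Big(\frac{e-1}{n}\sum_i\alpha_i\sum_l\beta_l\Big).$$

**Proof**

Let $\bar\beta$ be the mean of the $\beta_l$. Maclaurin's inequality gives $\mathbb E\prod_{i\in I}\beta_{\pi(i)}\le\bar\beta^{|I|}$ for all $I\subseteq[n]$. Using $e^t\le1+(e-1)t$ on $[0,1]$ and expanding the product, we obtain
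$$\mathbb E\exp\Big(\sum_i\alpha_i\beta_{\pi(i)}\Big)\le\mathbb E\prod_i\big(1+(e-1)\alpha_i\beta_{\pi(i)}\big)\le\prod_i\big(1+(e-1)\alpha_i\bar\beta\big).$$
The claim follows from $1+t\le e^t$. □

### 3.3 The pooled rejection algorithm

Suppose a pool is accepted with probability proportional to the average weight of its sums, and one sum is then selected in proportion to its weight. The result has distribution $F_w$. The average weight is typically of order $1/c$, but it can be as large as one, so nothing is gained yet. We therefore cap it at a multiple of $1/c$. The excess is sampled in the same manner from a larger pool of finer variates, and so on.

Fix $c_0\in[1,c]$ and $m\in\mathbb N$ with $m\ge2\log c_0$. Put $M_0=1$ and, for $j\in\mathbb N$,
$$M_j=4^{j-1}m,\qquad b_j=\frac{48}{32^{j-1}c_0},\qquad b=\sum_{j=1}^\infty b_j=\frac{48\cdot32}{31\,c_0}<\frac{50}{c_0}.$$
A *pool of level $j$* is a vector of $M_j^2$ points of $[0,\infty)^k$. Let $P_j$ be the distribution of such a pool with i.i.d. entries from $F^{1/M_j}$, so that $P_0=F$.

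A *grouping of level $j\ge1$* is a list $\sigma=(\sigma_1,\dots,\sigma_{M_{j-1}^2})$ of pairwise disjoint subsets of $[M_j^2]$, each of size $M_j/M_{j-1}$. Groupings exist because $M_{j-1}M_j\le M_j^2$. For a pool $x$ of level $j$, let $\sigma x$ be the pool of level $j-1$ whose $i$-th entry is the sum $x_{\sigma_i}$. For every grouping $\sigma$,
$$X\sim P_j\quad\Longrightarrow\quad\sigma X\sim P_{j-1}.\tag{4}$$
Writing $\operatorname{ave}_\sigma$ for the average over all groupings of the relevant level, define recursively
$$W_0=w,\qquad R_j(x)=\operatorname{ave}_\sigma W_{j-1}(\sigma x),\qquad W_j=\max\{R_j-b_j,0\}.$$
These functions do not involve $F$. Each of their values can be computed from finitely many values of $w$.

**Algorithm 3.6 (Pooled rejection)**

Repeat the following *attempt* until it succeeds.

(1) Draw $J$ with $\mathbb P(J=j)=b_j/b$, $j\in\mathbb N$.

(2) Draw a pool $X\sim P_J$, using $M_J^2$ calls.

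(3) Continue with probability $\min\{R_J(X)/b_J,1\}$. Otherwise the attempt fails.

(4) For $j=J,J-1,\dots,1$, choose a grouping $\sigma$ of level $j$ with probability proportional to $W_{j-1}(\sigma X)$, and replace $X$ by $\sigma X$.

(5) Return $X$, which is now a single point.

Step (4) is well defined because $R_j(X)>0$ holds at each of its stages. The algorithm is exact if the excess is used up in the limit. The next lemma shows that it is, although the caps $b_j$ decrease faster than the pools grow.

**Lemma 3.7**
Let $w$ be decreasing, and put $\kappa=\exp(2(e-1)(\log c_0)/m)$, so that $\kappa<6$. Then

(1) $\int R_1\,dP_1=Z$ and $\int R_1^2\,dP_1\le\kappa/c_0^2$.

(2) $\int R_j\,dP_j\le32^{1-j}/c_0$ for all $j\in\mathbb N$.

**Proof**

Put $Q_1=R_1$, $Q_{j+1}(x)=\operatorname{ave}_\sigma Q_j(\sigma x)^2$, and $q_j=2^{j-1}$. We construct a random list $\mathcal T_j$ of $q_j$ subsets of $[M_j^2]$, each of size $M_j$, whose distribution is invariant under permutations of $[M_j^2]$ and which satisfies
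$$Q_j(x)=\mathbb E\prod_{T\in\mathcal T_j}w(x_T),\qquad\mathbb E\,c_0^{D(\mathcal T_j)}\le\kappa^{q_j-1}.\tag{5}$$
For $j=1$, take one uniform $m$-element subset of $[m^2]$.

For the induction step, let $\mathcal T$ and $\mathcal T'$ be independent copies of $\mathcal T_j$, and let $\pi$ be an independent uniform permutation of $[M_j^2]$. Let $\mathcal U$ be the concatenation of $\mathcal T$ and $\pi^{-1}\mathcal T'$. By invariance, $Q_j(x)^2=\mathbb E\prod_{T\in\mathcal U}w(x_T)$.

Let $\varphi_i$ and $\varphi_i'$ count the sets in $\mathcal T$ and $\mathcal T'$, respectively, that contain $i$. Then
$$D(\mathcal U)=D(\mathcal T)+D(\mathcal T')+\frac2{M_j}\sum_i\varphi_i\varphi'_{\pi(i)}.$$
Condition on $\mathcal T$ and $\mathcal T'$, and put $\alpha_i=2\varphi_i(\log c_0)/M_j$ and $\beta_l=\varphi'_l$. Each of the vectors $\varphi,\varphi'$ has entries at most $q_j$ and sum $q_jM_j$. Since $M_j=q_j^2m$, we get
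$$\alpha_i\beta_l\le\frac{2\log c_0}m\le1,\qquad\frac1{M_j^2}\sum_i\alpha_i\sum_l\beta_l=\frac{2\log c_0}m.$$
Lemma 3.5 and independence now give
$$\mathbb E\,c_0^{D(\mathcal U)}\le\kappa\,\big(\mathbb E\,c_0^{D(\mathcal T_j)}\big)^2\le\kappa^{q_{j+1}-1}.$$

Take an independent uniform grouping $\sigma$ of level $j+1$, and form $\mathcal T_{j+1}$ by replacing each $T\in\mathcal U$ with $\bigcup_{i\in T}\sigma_i$. All sizes and intersection sizes are multiplied by four, so the total overlap is unchanged. The sum of $x$ over the new set is $(\sigma x)_T$, and permutation invariance is inherited from $\sigma$. This proves (5).

Combining (5) with Lemma 3.4 yields
$$\int Q_j\,dP_j\le c_0^{-q_j}\kappa^{q_j-1}.\tag{6}$$
By (4), $\int R_1\,dP_1=Z$ and $\int R_1^2\,dP_1=\int Q_2\,dP_2$. This gives Part (1).

For Part (2), note that $W_j\le R_j^2/(4b_j)$. By induction, $R_j\le\gamma_jQ_j$, where $\gamma_1=1$ and $\gamma_{j+1}=\gamma_j^2/(4b_j)$. By (6),
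$$\int R_j\,dP_j\le y_j:=\gamma_jc_0^{-q_j}6^{q_j-1}.$$
Here $y_1=1/c_0$ and $y_{j+1}=6y_j^2/(4b_j)$. If $y_j=32^{1-j}/c_0$, then $b_j=48y_j$ and hence $y_{j+1}=y_j/32$. □

**Theorem 3.8**
Let $F$ be infinitely divisible on $[0,\infty)^k$, let $w$ be a decreasing weight, and let $c_0\in[1,c]$ and $m\in\mathbb N$ with $m\ge2\log c_0$.

(1) An attempt of Algorithm 3.6 makes $31m^2/16$ calls on average and succeeds with probability $1/(bc)\ge c_0/(50c)$. Given success, its output has distribution $F_w$.

(2) Algorithm 3.6 is exact and has cost $96\,m^2c/c_0$.

**Proof**

Let $g_0$ be a bounded Borel function on $[0,\infty)^k$. Define
$$g_j(x)=\frac{\operatorname{ave}_\sigma W_{j-1}(\sigma x)\,g_{j-1}(\sigma x)}{R_j(x)}$$
if $R_j(x)>0$, and $g_j(x)=0$ otherwise. In the first case, $g_j(x)$ is the expected value of $g_0$ at the output when Step (4) starts from the pool $x$ of level $j$. In particular, $|g_j|\le\sup|g_0|$.

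By (4) and the identity $R_j=\min\{R_j,b_j\}+W_j$,
$$\int W_{j-1}g_{j-1}\,dP_{j-1}=\int R_jg_j\,dP_j=\int\min\{R_j,b_j\}\,g_j\,dP_j+\int W_jg_j\,dP_j.$$
The last integral tends to zero by Lemma 3.7(2). Summing over $j$ and dividing by $b$ therefore gives
$$\frac1b\int wg_0\,dF=\sum_{j=1}^\infty\frac{b_j}b\int\min\{R_j/b_j,1\}\,g_j\,dP_j.$$
The right side is the expectation of $g_0$ at the output of one attempt, restricted to the event of success. So an attempt succeeds with probability $Z/b$, and its output then has distribution $F_w$.

The expected number of calls in an attempt is
$$\frac1b\sum_{j=1}^\infty b_jM_j^2=\frac{48m^2}{bc_0}\sum_{j=1}^\infty2^{1-j}=\frac{96m^2}{bc_0}=\frac{31}{16}m^2.$$
This proves Part (1). The attempts are i.i.d. and their expected number is $bc$, so Part (2) follows from Wald's identity. □

Taking $c_0=c$ and $m=\lfloor2\log c\rfloor+1$, and recalling Theorem 3.2, we obtain the main result.

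**Corollary 3.9**
Let $\mathcal C(c)$ be the infimum of the worst-case costs of exact black-box algorithms. The worst case is taken over all dimensions $k$, all infinitely divisible $F$ on $[0,\infty)^k$, and all decreasing weights with $\int w\,dF=1/c$. Then, for all sufficiently large $c$,
$$\eta\log^2c\le\mathcal C(c)\le96(1+2\log c)^2.$$

### 3.4 Sampling without knowing the rejection constant

The exactness proof above uses $c_0\le c$, which an estimate of $c$ cannot guarantee. We remove this requirement by adding a coordinate that increases the rejection constant whenever the guess is too large. The target distribution is unaffected.

**Theorem 3.10**
There is a black-box algorithm that is not given $c$ and has the following property. For every infinitely divisible $F$ on $[0,\infty)^k$ and every decreasing weight, it samples $F_w$ exactly at cost $\mathcal O((1+\log c)^4)$. The implied constant is absolute.

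**Proof**

Let $\hat Z_n\in[0,1]$ be the value of $R_1$ on a fresh pool, computed with $m=n$. It costs $n^2$ calls and has mean $Z$. If $n\ge32\log c$, Lemma 3.7(1) with $c_0=c$ gives $\mathbb E\hat Z_n^2\le e^{(e-1)/16}Z^2\le9Z^2/8$. By Chebyshev's inequality,
$$\mathbb P(Z/2\le\hat Z_n\le3Z/2)\ge1/2\qquad\text{for }n\ge32\log c.\tag{7}$$

Now let $c_0\ge1$ be an arbitrary guess. Put $m=\lceil4\log(2c_0)\rceil$ and
$$p=1-\frac2m\,\mathbb E\log^+(2c_0\hat Z_{8m}).$$
The variable $(2/m)\log^+(2c_0\hat Z_{8m})$ lies in $[0,1/2]$. Hence $p\ge1/2$, and a Bernoulli$(p)$ variate can be generated with $64m^2$ calls. We claim that
$$Z(1+2c_0Z)^{-4}\le Zp^m\le1/c_0.\tag{8}$$
Jensen's inequality gives $m(1-p)\le2\log(1+2c_0Z)$. Together with $p\ge e^{-2(1-p)}$, this proves the first bound. The second is trivial if $c\ge c_0$. If $c<c_0$, then (7) applies with $n=8m$ and gives $m(1-p)\ge\log(c_0Z)$, so that $p^m\le1/(c_0Z)$.

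On $[0,\infty)^{k+1}$, consider the infinitely divisible distribution $F'=F\otimes\mathrm{Poi}(-m\log p)$ and the decreasing weight $w'(v,y)=w(v)\mathbb 1_{\{y=0\}}$. Under $F'_{w'}$, the first $k$ coordinates have distribution $F_w$. The rejection constant is $1/(Zp^m)$, which is at least $c_0$ by (8). Thus Theorem 3.8(1) applies to $F'$ and $w'$, whatever the guess was.

To carry out an attempt for $F'$ and $w'$, we only need to know which last coordinates in the pool vanish. At level $j$, each vanishes independently with probability $p^s$, where $s=m/M_j\le1$. We generate such an event by the method of Mendo (2019). For $i=1,2,\dots$, draw a Bernoulli$(p)$ variate. Return 1 if it equals 1; otherwise return 0 with probability $s/i$, and continue if nothing was returned. The probability of returning 0 is
$$\sum_{i=1}^\infty(-1)^{i-1}\binom si(1-p)^i=1-p^s,$$
and at most $1/p\le2$ Bernoulli variates are used on average.

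For any guess $c_0$, we thus have an attempt with expected cost $\mathcal O(m^4)$ whose output, given success, has distribution $F_w$. By (8), its success probability is at least $c_0Z(1+2c_0Z)^{-4}/50$.

The algorithm proceeds in rounds $t=1,2,\dots$ and stops at the first success. Round $t$ consists of $r$ independent repetitions. Each draws $\hat Z_n$ with $n=32\cdot2^t$, sets $c_0=\min\{1/\hat Z_n,\exp(2^t)\}$, and makes one attempt. A repetition has expected cost $\mathcal O(16^t)$.

If $2^t\ge\log(2c)$, then (7) shows that $c_0Z\in[2/3,2]$ with probability at least $1/2$. A repetition then succeeds with probability bounded below by an absolute constant. Choose the absolute constant $r$ so that such a round fails with probability at most $1/32$. If $t_0$ is the first such round, the total cost is $\mathcal O(16^{t_0})=\mathcal O((1+\log c)^4)$. Conditionally on everything preceding it, a successful attempt has distribution $F_w$, so the output is exact. □

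## 4 Examples

We first apply the upper bound to the copulas for which fast rejection was designed. We then show that neither the monotonicity assumption nor the restriction to counting calls can be dropped from it.

### 4.1 Nested Archimedean copulas conditioned on lower sets

Consider a $d$-dimensional nested Archimedean copula whose completely monotone generators $\psi_0,\psi_1,\dots$ satisfy the sufficient nesting condition of McNeil (2008). Let $V=(V_0,V_1,\dots)$ collect the variates attached to the nodes in his construction. Thus $V_0$ has Laplace-Stieltjes transform $\psi_0$. Given the variate $V_l$ at a node, the variate at a child $l'$ has transform $\exp(-V_l\,\psi_l^{-1}\circ\psi_{l'})$. A vector $U$ from the copula is given by
$$U_i=\psi_{l(i)}\big(-\log(1-e^{-E_i})/V_{l(i)}\big),\quad i\in[d],\tag{9}$$
where $l(i)$ is the node of component $i$ and the $E_i$ are standard exponential, independent of each other and of $V$.

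Assume that $V_0$ is infinitely divisible. Successive conditioning shows that $\mathbb E[e^{-\langle t,V\rangle}\mid V_0]=e^{-V_0g(t)}$ for a deterministic function $g$. Hence $V$ has transform $\psi_0\circ g$, and the distribution $F$ of $(V,E)$ is infinitely divisible. One call to $F^s$ consists of one pass through the nodes, with the distribution of $V_0$ replaced by its $s$-th convolution power, and of $d$ Gamma variates with shape $s$.

A Borel set $A\subseteq[0,1]^d$ is a *lower set* if $u\in A$ and $0\le u'\le u$ imply $u'\in A$.

**Corollary 4.1**
Under these assumptions, let $A$ be a lower set with $\mathbb P(U\in A)=1/c>0$. The conditional distribution of $U$ given $U\in A$ can be sampled exactly with at most $96(1+2\log c)^2$ calls on average if $c$ is known, and with $\mathcal O((1+\log c)^4)$ calls on average otherwise.

**Proof**

Extend (9) by $U_i=0$ if $E_i=0$ or $V_{l(i)}=0$. Then $U$ is an increasing function of $(V,E)$, so $\mathbb 1_A(U)$ is a decreasing weight. Apply Theorem 3.8 or Theorem 3.10 and insert the output into (9). □

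For a box $A=[0,u]$, conditioning amounts to an exponential tilt of $V$, compare Hofert (2021). The corollary also covers events such as $\sum_iU_i\le x$, or the event that at least a given number of components fall below their thresholds. The number of calls depends neither on $d$ nor on the depth of nesting.

### 4.2 A weight that is not decreasing

Without monotonicity, standard rejection is optimal up to a constant factor.

**Theorem 4.2**
Let $w=\mathbb 1_{[3,4]}$. For every sufficiently large $c$ there are infinitely divisible distributions $F_0,F_1$ on $[0,\infty)$ with $\int w\,dF_\vartheta=1/c$ and the following property. Every black-box algorithm whose output under $F_\vartheta$ is within Kolmogorov distance $1/4$ of $(F_\vartheta)_w$ for both $\vartheta$ has cost at least $c/4000$ under $F_0$.

**Proof**

Let $G_\vartheta$ be the distribution of $1+2Y_1+3Y_2$. Here $Y_1,Y_2$ are independent Poisson variables with means $(9\rho,\rho)$ for $\vartheta=0$ and $(\rho,9\rho)$ for $\vartheta=1$. Let $F_\vartheta=G_\vartheta*H_{1,c^2}$.

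A variate from $F_\vartheta$ lies in $[3,4]$ exactly if $Y_1+Y_2=1$ and no large jump occurs. Hence $\int w\,dF_\vartheta=10\rho e^{-1-10\rho}$, which for large $c$ equals $1/c$ for some $\rho\le1/c$. The two targets are concentrated on $\{3,4\}$ and give the point 3 the masses $9/10$ and $1/10$. The output distributions are therefore at distance more than $1/4$.

Further, $\mathrm{KL}(G_0^s\|G_1^s)\le8\rho s\log9$, so that $\delta\le7/c$. For large $c$, Lemma 3.1 applies with $\mu=2$ and $n=\lfloor c/350\rfloor$. □

### 4.3 Evaluations of the weight in large dimensions

Standard rejection draws $c$ variates and evaluates the weight $c$ times on average. In unbounded dimension, only the first of these numbers can be reduced in order.

**Theorem 4.3**
For every integer $\ell\ge3$ there are a dimension $k$, an infinitely divisible $F$ on $[0,\infty)^k$, and a family of decreasing weights with common constant $c\in[2^{\ell-1},2^\ell]$ such that the following holds. Suppose an algorithm knows $F$ and the family, accesses the weight only through point evaluations, and has total variation error at most $1/4$ for every member of the family. Then it makes at least $c/20$ evaluations on average for some member.

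**Proof**

Let $F$ have independent $\mathrm{Poi}(\log2)$ coordinates, each of which vanishes with probability $1/2$. Put $\beta=2^{-1+1/\ell}>1/2$, and let $B$ be the set of points with at least $\beta k$ vanishing coordinates. Choose $k\ge\ell$ so large that $F(B)\le2^{-\ell}/10$.

For $I\subseteq[k]$ with $|I|=\ell$, let $B_I$ be the set of points whose coordinates in $I$ all vanish, and put $w_I=\mathbb 1_{B\cup B_I}$. These weights are decreasing. By symmetry they have a common constant $c$, which lies in the stated range. The target for $w_I$ gives mass at least $9/10$ to $B_I\setminus B$.

Let $I$ be uniform. A fixed point outside $B$ lies in $B_I$ with probability at most $\beta^\ell=2^{1-\ell}$. With the same internal randomness, the runs with $w_I$ and with $\mathbb 1_B$ coincide until a point of $B_I\setminus B$ is evaluated, and the second run does not depend on $I$.

For $n=2^{\ell-3}$, the probability of returning a point of $B_I\setminus B$ after fewer than $n$ evaluations is therefore at most $n2^{1-\ell}=1/4$. Hence at least $n$ evaluations are made with probability at least $9/10-1/4-1/4=2/5$. The expected number of evaluations is thus at least $2^\ell/20\ge c/20$ for some $I$. □

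## 5 Conclusion

We determined how far the gain of the fast rejection algorithm extends beyond exponential tilting, when the distribution is accessible only through its convolution powers and the constant $c$. The logarithmic number of calls is lost as soon as two exponential weights are mixed, since order $\log^2c$ is then necessary in the worst case. No further loss occurs for arbitrary decreasing weights in arbitrary dimension, where pooled rejection is exact and attains this order. For the indicator of an interval, access to all convolution powers improves on standard rejection by at most a constant factor in the worst case.

Two questions remain open. The first is whether order $\log^2c$ can be attained when $c$ is unknown, where we proved only $\mathcal O(\log^4c)$. The second is whether, in fixed dimension, exact black-box sampling for all decreasing weights is possible with a total run time polynomial in $\log c$. Theorem 4.3 excludes this only when the dimension is unbounded.
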